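# The optimal strength of modified photon dissipation for Heisenberg-limited Hamiltonian learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Möbus, Bluhm, Gefen, Tong, Werner and Rouzé learn a low-intersection polynomial Hamiltonian on $m$ bosonic modes to precision $\epsilon$ at the Heisenberg limit. They use a modified photon dissipation of strength $\gamma=m^2\epsilon^{-1}\operatorname{polylog}(1/\epsilon)$, and ask how small $\gamma$ can be. We show that the answer is $\Theta(1/\epsilon)$ for their dissipators, in prepare–evolve–measure experiments with bounded amplitudes and bounded input photon-number moments. The lower bound holds already for a harmonic oscillator with an unknown force, and it allows ancillas, arbitrary measurements and classical adaptivity. For polylogarithmic amplitudes, a common strength $\gamma=\epsilon^{-s}$ with $0<s<1$ still misses the Heisenberg limit by a polynomial factor. The matching protocol is adaptive, and its dissipation strength does not depend on $m$. It rests on an adiabatic estimate for decoupled clusters that is uniform in the system size and linear in time.

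## 1 Introduction

A Hamiltonian learning protocol is Heisenberg-limited if it reaches precision $\epsilon$ in total evolution time $\mathcal O(1/\epsilon)$. Protocols with this scaling modify the unknown dynamics, for instance by fast random unitaries [2, 3, 5] or by static fields [8]. The strength of this modification is a resource as well. For a constant number of qubits, static fields of constant strength suffice [8].

For bosonic systems, engineered dissipation is attractive because it also controls the photon number [4]. Möbus et al. [1] use the jump operators $b^r(b-\alpha)$ to confine a mode to $\operatorname{span}\{|0\rangle,|\alpha\rangle\}$, and obtain a Heisenberg-limited protocol for low-intersection Hamiltonians of degree $d$. Its dissipation strength is $\mathcal O(m^2\epsilon^{-1}\log^{2d+1/2}(1/\epsilon))$. They leave the optimal strength open. They expect that the dependence on $m$ can be removed, and suggest first assuming a bound on the energy growth under the Hamiltonian.

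In this work we determine the optimal strength for these dissipators, when amplitudes and input moments are bounded and no other control acts during the evolution. The factor $m^2$ and the logarithms can be removed, with no assumption on energy growth. The factor $1/\epsilon$ cannot be removed by any choice of inputs, measurements or estimators.

The obstruction is a balance of forces. To hold an oscillator at $\alpha$, the reservoir must cancel the restoring force, which requires quantum jumps at a rate of order at least $1/\gamma$. A weak unknown force imprints a phase on the same component of the state that produces these jumps. A phase attached to the jump record therefore imitates the signal, although it acts on the reservoir alone.

Decoherence of order $1/\gamma$ is familiar from adiabatic elimination and from Zeno gates on cat qubits [15, 16]. Our contribution is to turn it into a bound on all protocols in the model, including those with weak or intermediate dissipation. The standard no-go theorems of noisy metrology [10, 11] require the signal to lie in the Lindblad span, and a force does not lie in the span defined by $b(b-\alpha)$ and $b^r(b-\alpha)$. The closest learning lower bounds [7, 8] concern coherent control, and we borrow from them the use of two isospectral Hamiltonians. We also use the freedom in choosing a purification [9] and two-sided master equations [12].

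For the upper bound, the closest result is that of Lemm and Möbus [6]. They prove a volume-independent local adiabatic error $\mathcal O(\gamma^{-1+\eta})$ for quartic interactions under four-photon cat dissipation. Our estimate needs a decoupled cluster, but it covers every degree and gives $\mathcal O(t/\gamma)$ at all times, as learning requires.

## 2 Main results

**Setting.** We write $N=b^\dagger b$, $x=b+b^\dagger$ and $\mathcal L[L]=L\cdot L^\dagger-\frac12\{L^\dagger L,\cdot\}$.

**Definition 2.1 (Low-intersection Hamiltonian [1]).** Fix $d\ge2$, $\mathfrak k$ and $\mathfrak d$. We are given subsets of $[m]$, called clusters, each of size at most $\mathfrak k$ and each meeting at most $\mathfrak d$ others. The Hamiltonian $H$ is a Hermitian combination of distinct normal-ordered monomials of degrees $1,\dots,d$. Each monomial is supported in a cluster and has a coefficient of modulus at most one.

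With $r=\max\{1,\lceil d/2\rceil-1\}$, the single-mode dissipators of [1] are
$$\mathcal D_\alpha=\mathcal L[b(b-\alpha)]+\mathcal L[b^r(b-\alpha)],\qquad \mathcal D_{\rm dec}=\mathcal L[b]+\mathcal L[b^{r+1}].$$
We call a state or vector *smooth* if all its photon-number moments are finite.

**Definition 2.2 (Protocol).** An experiment prepares a smooth state $\rho$ of the modes and an arbitrary ancilla. It selects one of the above dissipators $\mathcal D^{(j)}$ on each mode, a strength $g\in[0,\gamma]$ and a duration $t$. The state evolves under
$$\dot\rho=-i[H,\rho]+g\sum_j\mathcal D^{(j)}(\rho),\tag{1}$$
and then the modes and the ancilla are measured jointly.

A protocol is a finite sequence of experiments, each chosen using the classical outcomes of the earlier ones. Its total evolution time $T$ is the largest possible sum of the durations. It has *amplitude bound* $A\ge1$ if all experiments satisfy
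$$|\alpha_j|\le A,\qquad \operatorname{tr}[\rho(N_j+1)^{r+2}]\le A^{2r+4}\qquad\text{for all }j.$$

Unless stated otherwise, constants $C,c>0$ depend only on $d,\mathfrak k,\mathfrak d$. The symbol $\Lambda$ denotes a quantity of the form $CA^{C}$, which may change from line to line.

**The dissipation that is necessary.** Our main result is the following lower bound.

**Theorem 2.3.** *Let $\epsilon\le1/3$. Suppose that a protocol with amplitude bound $A$ estimates all coefficients of every low-intersection Hamiltonian to precision $\epsilon$, with probability at least $2/3$. Then, even for $m=1$:*

*(a) For every $K\ge1$ there is $\epsilon_0=\epsilon_0(d,A,K)>0$ such that $T\le K/\epsilon$ and $\epsilon\le\epsilon_0$ imply*
$$\gamma\ge\frac1{\Lambda K\epsilon}.$$

*(b) If all strengths lie in $[\gamma_-,\gamma]$ with $\gamma_-\ge1$, then*
$$T\ge\frac1\Lambda\min\Big\{\frac1{\gamma\epsilon^2},\frac{\sqrt{\gamma_-}}{\epsilon}\Big\}.$$

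*(c) If $d\le4$ and all strengths lie in $[1,\gamma]$, then*
$$T\ge \frac{c}{\gamma A^4\epsilon^2}.$$

Part (a) allows the learner to weaken the dissipation or switch it off. Part (b) covers the growing amplitudes $A=\mathcal O(\sqrt{\log(1/\epsilon)})$ of [1]. For polylogarithmic $A$ and a common strength $\gamma=\epsilon^{-s}$ with $0<s<1$, it gives $T\ge\epsilon^{-1-\min\{1-s,s/2\}}$ up to logarithms. Part (c) shows that two-photon dissipation of constant strength and amplitude is restricted to the standard quantum limit.

**The dissipation that is sufficient.** The scaling in part (a) is attained for all system sizes.

**Theorem 2.4.** *There are constants $A_0$ and $C$ with the following property. For every $m$, all $\epsilon,\delta\in(0,1/3]$ and every $\gamma\ge C/\epsilon$, an adaptive protocol with amplitude bound $A_0$ and strength $\gamma$ estimates all coefficients of a low-intersection Hamiltonian to precision $\epsilon$, with probability at least $1-\delta$. It uses*
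$$\mathcal O(\epsilon^{-1}\log(m/\delta))\ \text{total evolution time and}\quad \mathcal O\big(\log(1/\epsilon)\log(m/(\epsilon\delta))\big)\ \text{experiments}.$$
*It needs no ancillas, and its preparations and measurements act on individual clusters.*

## 3 Adiabatic evolutions

For a single-mode dissipator, let $W=\sum_LL^\dagger L$, where the sum runs over its two jump operators. Let $P$ project onto the *dark space* $\ker W$, and let $Q=I-P$. The dark space is $\ker b(b-\alpha)$ for $\mathcal D_\alpha$ and $\mathbb C|0\rangle$ for $\mathcal D_{\rm dec}$. In both cases $W\ge Q$. Indeed, $L=b(b-\alpha)$ satisfies $LL^\dagger\ge[L,L^\dagger]\ge2$, so the nonzero spectrum of $L^\dagger L$ lies in $[2,\infty)$.

**Lemma 3.1.** *There is a constant $\gamma_0$ such that (1) defines channels that preserve smoothness in each of the following cases:*

1. *$H$ is a low-intersection Hamiltonian and $g\ge\gamma_0$.*
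2. *$m=1$, $g\ge0$, and $H=0$ or $H=N+\theta x$ with $|\theta|\le1$.*
3. *$m=1$, $g\ge1$, and $H=hb^\dagger+\bar hb$ with $|h|\le1$.*

*For each integer $k\ge1$, an initial bound $\max_j\operatorname{tr}[\rho(N_j+1)^k]=\mathcal O(A^{2k})$ persists uniformly in $m$, $t$ and $g$. If $m=1$ and $H=0$, this bound holds whenever $gt\ge1$, for every smooth input.*

The proof is in Appendix A, which also justifies the differentiations below. We will use the evolution $\tilde\rho_t$ obtained by deleting from (1) the terms $L\rho L^\dagger$ of the modes in a set $R$. It describes the event that no jump occurs in $R$, and $0\le\tilde\rho_t\le\rho_t$.

**Proposition 3.2.** *Assume one of the cases of Lemma 3.1. Let $S$ be a subset of a cluster, and let $R$ be the union of the clusters meeting $S$. Suppose that the modes in $R\setminus S$ carry $\mathcal D_{\rm dec}$ and that the input $\rho$ is dark on every mode. Put $P_S=\bigotimes_{j\in S}P_j$ and $h=P_SH_SP_S$, where $H_S$ collects the monomials supported in $S$.*

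*Then every $O=P_SOP_S$ acting on $S$ and the ancilla, with $\|O\|\le1$, satisfies*
$$\big|\operatorname{tr}[O\rho_t]-\operatorname{tr}[Oe^{-iht}\rho e^{iht}]\big|\le\frac{\Lambda t}g.$$
*The same estimate holds for $\tilde\rho_t$, and $\operatorname{tr}[(I-P_R)\tilde\rho_t]\le\Lambda/g^2$.*

*Proof.* Write $P=P_R$ and $Q=I-P$, so that $\sum_{j\in R}W_j\ge Q$. Let $H'$ be the sum of the $\mathcal O(1)$ monomials meeting $R$. Each factors as $E_R\otimes E_{\rm out}$ with $\|E_RP\|\le\Lambda$. Lemma 3.1 and $\tilde\rho_s\le\rho_s$ give $\|E_{\rm out}\tilde\rho_s^{1/2}\|_2\le\Lambda$. By Cauchy–Schwarz, there is $M\le\Lambda$ such that every contraction $X=PXP$ on $R$ and the ancilla obeys
$$|\operatorname{tr}[QH'X\tilde\rho_s]|\le M\sqrt{v(s)},\qquad v(s):=\operatorname{tr}[Q\tilde\rho_s].\tag{2}$$
Taking $X=P$ gives $\dot v\le-gv+2M\sqrt v$. Since $v(0)=0$, we have $\sqrt v\le2M/g$ at all times.

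Set $O_s=e^{ih(t-s)}Oe^{-ih(t-s)}P$. A monomial that meets $S$ without being contained in it has a nonconstant normal-ordered factor on a decoupled mode, so its compression by $P$ vanishes. Hence $PH'P-hP$ commutes with $O_s$. The dissipative terms annihilate $O_s$, and therefore
$$\frac{d}{ds}\operatorname{tr}[O_s\tilde\rho_s]=i\operatorname{tr}[(QH'O_s-O_sH'Q)\tilde\rho_s].$$
By (2), this has modulus at most $4M^2/g$. So $\operatorname{tr}[OP\tilde\rho_t]$ is within $4M^2t/g$ of the ideal value. The choice $O=P_S$ yields
$$\operatorname{tr}[\rho_t-\tilde\rho_t]+v(t)\le4M^2t/g.$$
As $O$ commutes with $Q$, this also bounds the distance of $\operatorname{tr}[OP\tilde\rho_t]$ from $\operatorname{tr}[O\rho_t]$ and from $\operatorname{tr}[O\tilde\rho_t]$. ∎

## 4 Lower bounds for a single-mode Hamiltonian

Parts (a) and (b) of Theorem 2.3 come from distinguishing
$$H_0=N\qquad\text{and}\qquad H_\theta=N+\theta x,\qquad\theta=3\epsilon.$$
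Any further modes count as part of the ancilla. We measure distinguishability by the Bures distance $d_B$, the least distance between purifications. It is a metric and contracts under channels. Moreover $d_B^2=2-2F$, where $F$ is the root fidelity.

### 4.1 Comparing two evolutions

Vectors below may include an arbitrary reference system.

**Lemma 4.1.** *Let $H$ and $H+V$ fall under case 2 or 3 of Lemma 3.1, with the same dissipation. Their time-$s$ channels have Stinespring isometries $U_s,U'_s$ with a common environment such that, for smooth $\Psi,\Psi'$,*
$$\langle U_s\Psi|U'_s\Psi'\rangle=\langle\Psi|\Psi'\rangle-i\int_0^s\langle U_u\Psi|V|U'_u\Psi'\rangle\,du,\tag{3}$$
$$\|(U'_s-U_s)\Psi\|\le s\sup_{u\le s}\|VU_u\Psi\|.\tag{4}$$
*There is also an environment projection $\Pi$ such that $(I-\Pi)U_s$ dilates the no-jump evolution.*

*Proof.* Let a qubit control which Hamiltonian acts. The resulting channel is the sum of its no-jump part and a completely positive remainder. Both preserve the two values of the qubit, so their Kraus operators are block diagonal. The blocks define $U_s$ and $U'_s$, and $\Pi$ selects the Kraus operators of the remainder. The off-diagonal block $\sigma$ of a solution satisfies $\frac d{ds}\operatorname{tr}\sigma=-i\operatorname{tr}[V\sigma]$, which is (3).

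Let $e(s)$ be the left side of (4). Since $\langle U_u\Psi|V|U_u\Psi\rangle$ is real, (3) gives $e(s)^2\le2\int_0^s\|VU_u\Psi\|e(u)\,du$. This implies (4). ∎

We need two relaxation properties, proved in Appendix B. A star denotes the Heisenberg picture.

**Lemma 4.2.** *Let $\mathcal D$ be $\mathcal D_{\rm dec}$ or $\mathcal D_\alpha$ with $|\alpha|\le A$.*

*(a) Fix $A,\Gamma,B$. Under $H_0$, the average $\tau^{-1}\int_0^\tau\operatorname{tr}[x\rho_u]\,du$ tends to zero as $\tau\to\infty$. The convergence is uniform over $\mathcal D$, over $g\in[0,\Gamma]$, and over smooth $\rho\ge0$ with $\operatorname{tr}[\rho(N+1)^{r+2}]\le B$.*

*(b) We have $e^{s\mathcal D^*}(Q)\le Q$ for all $s\ge0$, and $e^{s_0\mathcal D^*}(Q)\le Q/4$ for some $s_0\le\Lambda$.*

By (4), over a time at most $s_0/g$ the evolution under $H_0$ or $H_\theta$ differs from pure dissipation by at most $\Lambda/g$. Iterating part (b) shows that, under either Hamiltonian and for inputs whose $(r+2)$-th moment is $\mathcal O(A^{2r+4})$,
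$$\sqrt{\operatorname{tr}[Q\rho_t]}\le2^{-\lfloor gt/s_0\rfloor}\sqrt{\operatorname{tr}[Q\rho_0]}+\Lambda/g.\tag{5}$$

### 4.2 Strong dissipation

**Proposition 4.3.** *In an experiment with amplitude bound $A$ and strength $g\ge1$, the outputs under $H_0$ and $H_\theta$ satisfy*
$$d_B^2\le\Lambda t\,(g\theta^2+\theta g^{-1/2}).$$

*Proof.* If $g\theta\ge1$, then (3) gives $d_B^2\le\Lambda\theta t$, which suffices. Assume $\theta<1/g$.

For $\mathcal D_\alpha$, let $\varphi$ be the unit dark vector orthogonal to the vacuum. It is proportional to $|\alpha\rangle-e^{-|\alpha|^2/2}|0\rangle$, and equals $|1\rangle$ if $\alpha=0$. Direct calculation gives
$$\langle\varphi|b|\varphi\rangle=\alpha,\qquad h=PNP=\nu|\varphi\rangle\langle\varphi|,\qquad\nu=\frac{|\alpha|^2}{1-e^{-|\alpha|^2}}\in[1,1+A^2].$$
For $\mathcal D_{\rm dec}$, read the proof with $\varphi=0$, $\alpha=0$ and $\nu=1$. We use time bins of length $\tau=2\pi/\nu$, for which
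$$\int_0^\tau e^{iuh}PxPe^{-iuh}\,du=2\tau\operatorname{Re}\alpha\,|\varphi\rangle\langle\varphi|.\tag{6}$$

*Reduction to whole bins.* Split the experiment into an initial interval of length $\min\{t,1\}$, a sequence of whole bins, and a remainder shorter than $\tau$. Change $H_0$ to $H_\theta$ on these three parts in turn, starting with the last. By (4), the two short parts contribute at most $\Lambda\theta\min\{t,1\}$ to $d_B$. It remains to compare the two evolutions over the whole bins, starting from a common purification $\Psi_0=\Psi'_0$.

For a real $\kappa$ to be chosen, define
$$\Psi_{n+1}=U_\tau\Psi_n,\qquad\Psi'_{n+1}=e^{i\kappa\Pi}U'_\tau\Psi'_n,\qquad z_n=\langle\Psi_n|\Psi'_n\rangle,$$
with a fresh environment in each bin. The phase acts only on the environment, so these vectors purify the two states. By Lemma 3.1 and (5), their moments are bounded and $\|Q\Psi_n\|,\|Q\Psi'_n\|\le\Lambda/g$.

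*One bin.* Drop the index $n$ from the vectors, and put
$$p=\langle\Psi|\,(|\varphi\rangle\langle\varphi|\otimes I)\,|\Psi'\rangle,\qquad q=\|\Pi U_\tau\varphi\|^2.$$
Thus $|p|\le1$, and $q$ is the probability of at least one jump in a bin that starts in $\varphi$.

In the integrand of (3), first replace $U'_u$ by $U_u$, using (4). Next replace $x$ by $PxP$ and the two vectors by their dark parts, using (5). Finally apply Proposition 3.2, extended to pairs of vectors by polarization. Each step costs at most $\Lambda\theta/g$, so (6) gives
$$\big|\langle U_\tau\Psi|U'_\tau\Psi'\rangle-z_n+2i\theta\tau p\operatorname{Re}\alpha\big|\le\Lambda\theta/g.$$

Under $H_0$ the vacuum never jumps. Hence $\Pi U_\tau\Psi$ is within $\Lambda/g$ of $\Pi U_\tau|\varphi\rangle\langle\varphi|\Psi$. By (4), $\Pi U'_\tau\Psi'$ is likewise within $\Lambda/g$ of $\Pi U_\tau|\varphi\rangle\langle\varphi|\Psi'$. Therefore
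$$\big|\langle U_\tau\Psi|\Pi|U'_\tau\Psi'\rangle-qp\big|\le\Lambda(\sqrt q/g+g^{-2}).$$
Since $e^{i\kappa\Pi}=I+(e^{i\kappa}-1)\Pi$, we obtain
$$|z_{n+1}-z_n|\le|\kappa q-2\theta\tau\operatorname{Re}\alpha|+\frac{\kappa^2q}2+\Lambda|\kappa|\Big(\frac{\sqrt q}g+\frac1{g^2}\Big)+\frac{\Lambda\theta}g.\tag{7}$$

*Balance of forces.* Let $\tilde\rho_s$ be the no-jump evolution of $\varphi$ under $H_0$. Then $q=g\int_0^\tau\operatorname{tr}[W\tilde\rho_s]\,ds$, and
$$\frac d{ds}\operatorname{tr}[b\tilde\rho_s]=-i\operatorname{tr}[b\tilde\rho_s]-\frac g2\operatorname{tr}[\{W,b\}\tilde\rho_s].$$
Proposition 3.2 gives $|\operatorname{tr}[b\tilde\rho_s]-\alpha|\le\Lambda/g$ on the bin. Cauchy–Schwarz and the moment bounds give $|\operatorname{tr}[\{W,b\}\tilde\rho_s]|\le\Lambda\sqrt{\operatorname{tr}[W\tilde\rho_s]}$. Integrating over the bin, we find
$$|\alpha|\le\Lambda(\sqrt{gq}+1/g).\tag{8}$$

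*Choice of the phase.* If $q<g^{-2}$, take $\kappa=0$. In this case (8) gives $|\alpha|\le\Lambda g^{-1/2}$.

Otherwise take $\kappa=2\theta\tau\operatorname{Re}\alpha/q$, which cancels the first term of (7). Now (8) gives $|\kappa|\sqrt q\le\Lambda\theta\sqrt g$, and we also have $g^{-2}\le\sqrt q/g$.

In both cases
$$|z_{n+1}-z_n|\le\Lambda(g\theta^2+\theta g^{-1/2}).$$
There are at most $t/\tau\le\Lambda t$ bins, and $\|\Psi_n-\Psi'_n\|^2\le2|1-z_n|$. ∎

### 4.3 Bounded dissipation

**Proposition 4.4.** *For all $A,\Gamma$ and $\eta>0$ there is $C'=C'(d,A,\Gamma,\eta)$ with the following property. In every experiment with amplitude bound $A$ and strength $g\in[0,\Gamma]$, the outputs under $H_0$ and $H_\theta$ satisfy $d_B^2\le t(\eta\theta+C'\theta^2)$.*

*Proof.* Define $\Psi_n,\Psi'_n,z_n$ as above, now with $\kappa=0$ and starting at time zero. The moments of these vectors are bounded independently of the bin length. By Lemma 4.2(a) and polarization, we can choose the bin length $\tau=\tau(d,A,\Gamma,\eta)$ so that
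$$\Big|\int_0^\tau\langle U_u\Psi_n|x|U_u\Psi'_n\rangle\,du\Big|\le\eta\tau/4.$$
Then (3) and (4) give $|z_{n+1}-z_n|\le\eta\tau\theta/4+\Lambda\tau^2\theta^2$. The last, incomplete bin adds at most $\Lambda\theta\min\{t,\tau\}$ to $d_B$. Altogether, $d_B^2\le t(\eta\theta+\Lambda\tau\theta^2)$. ∎

### 4.4 Two-photon dissipation

For $r=1$ there is an exact symmetry: rotating a constant force is equivalent to shifting the phase of the two-photon pump.

**Proposition 4.5.** *Let $r=1$. In an experiment with amplitude bound $A$ and strength $g\ge1$, the outputs under $x$ and under $e^{i\theta}b^\dagger+e^{-i\theta}b$ satisfy $d_B^2\le CgA^4\theta^2t$.*

*Proof.* For $t\le1$ this follows from (4), so let $t\ge1$. We have $\mathcal D_\alpha=2\mathcal L[L]$ with $L=(b-a)^2-a^2$ and $a=\alpha/2$.

The unitary $\Omega=e^{i\theta(b-a)^\dagger(b-a)}$ conjugates the first Hamiltonian into the second, up to a constant. It also satisfies
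$$\Omega^\dagger L\Omega=e^{2i\theta}(L+w),\qquad w=a^2(1-e^{-2i\theta}),\qquad|w|\le\theta A^2/2.$$
The second channel therefore consists of $\Omega^\dagger$, then the evolution with Hamiltonian $x$ and jump operator $L+w$, then $\Omega$. By Lemma 3.1, these rotations move the input and the output of the first channel by at most $C\theta A^2$ in $d_B$.

It remains to compare the jump operators $L$ and $L+w$. We use the representation
$$\mathcal L[L+w]=\mathcal L[L+w/2]+\tfrac14[\bar wL-wL^\dagger,\cdot\,].$$
Let a qubit select between the two generators, as in Lemma 4.1. The off-diagonal block then obeys
$$\begin{aligned}\frac d{dt}\operatorname{tr}\sigma&=2g\operatorname{tr}\Big[\Big(L^\dagger(L+\tfrac w2)-\tfrac12(L+\tfrac w2)^\dagger(L+\tfrac w2)-\tfrac12L^\dagger L+\tfrac14(\bar wL-wL^\dagger)\Big)\sigma\Big]\\&=-\tfrac14g|w|^2\operatorname{tr}\sigma.\end{aligned}$$
So the two outputs have purifications with overlap $e^{-g|w|^2t/4}$, and the triangle inequality gives the claim. For $\mathcal D_{\rm dec}$ take $a=0$. This dissipator is invariant under $\Omega$, so only the two rotations contribute. ∎

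### 4.5 Proof of Theorem 2.3

Suppose that every allowed experiment satisfies $d_B^2\le\beta t$. Its two outcome distributions then have fidelity at least $1-\beta t/2$. Backward induction over the tree of outcomes, using $(1-u)(1-v)\ge1-u-v$, shows that the complete transcripts have fidelity at least $1-\beta T/2$.

In each of our pairs, one coefficient differs by more than $2\epsilon$. A successful protocol thus has transcripts at total variation distance at least $1/3$, and hence of fidelity at most $\sqrt8/3$. Consequently
$$\beta T\ge1/10.$$
Propositions 4.3 and 4.5 now give parts (b) and (c).

For (a), set $\eta=1/(120K)$ and choose $\Gamma\ge1$ with $\Lambda\Gamma^{-1/2}\le\eta$. Apply Proposition 4.4 when $g\le\Gamma$ and Proposition 4.3 otherwise. We may then take $\beta=\eta\theta+C'\theta^2+\Lambda\gamma\theta^2$, so $T\le K/\epsilon$ implies
$$\frac1{10}\le\frac1{40}+9KC'\epsilon+9K\Lambda\gamma\epsilon.$$
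For $\epsilon\le1/(360KC')$, the last term must be at least $1/20$. ∎

## 5 Learning a multi-mode Hamiltonian

In [1], the amplitudes grow with $1/\epsilon$ so that the effective Hamiltonian is nearly diagonal in a known basis. To keep them constant, we work in the eigenbasis of the current estimate. We halve the error in each round, as in [7, 17].

### 5.1 The effective Hamiltonian

Fix a cluster $\mathcal C$. For nonempty $S\subseteq\mathcal C$, let $\mathcal V_S$ be the real space of Hermitian normal-ordered polynomials on $S$ with degree at most $d$ and no constant term. Its norm is the largest modulus of a coefficient.

For $E\in\mathcal V_{\mathcal C}$ and $\alpha\in(\mathbb C\setminus\{0\})^S$, let $E[\alpha]$ be the compression of $E_S$ to $\bigotimes_{j\in S}\operatorname{span}\{|0\rangle,|\alpha_j\rangle\}$. Let $E[\alpha]^\circ$ be its traceless part.

**Lemma 5.1.** *There are a finite set $\mathfrak A$ of pairs $(S,\alpha)$ and a constant $c>0$, depending only on $d$ and $|\mathcal C|$, with the following property. For every family of unit vectors $B^S\in\mathcal V_S$ and every $\Delta\in\mathcal V_{\mathcal C}$,*
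$$\max_{(S,\alpha)\in\mathfrak A}\big|\operatorname{tr}\big[B^S[\alpha]^\circ\Delta[\alpha]\big]\big|\ge c\|\Delta\|.$$

*Proof.* The product of the unit spheres is compact. It therefore suffices to find, for each family and each $\Delta\ne0$, one pair with nonzero trace. Choose $S$ minimal with $\Delta_S\ne0$, so that every monomial of $\Delta_S$ involves every mode of $S$.

Write $E(\alpha)=\langle\alpha|E|\alpha\rangle$. For $U\subseteq S$, let $\alpha^U$ be $\alpha$ with the entries outside $U$ set to zero. Take $\alpha=\lambda\xi$, where all $\xi_j\ne0$, and let $\lambda\to\infty$. The vectors $|\alpha^U\rangle$ form a basis of the dark space. Their overlaps, and the off-diagonal matrix elements of polynomials between them, are exponentially small in $\lambda^2$. Since $\Delta_S(\alpha^U)=0$ for $U\ne S$, the trace equals
$$\Big(B^S(\alpha)-2^{-|S|}\sum_{U\subseteq S}B^S(\alpha^U)\Big)\Delta_S(\alpha)+o(1).$$
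The first factor is obtained from $B^S$ by multiplying each monomial on $j\ge1$ modes by $1-2^{-j}$. Both factors are thus nonzero polynomials in $\alpha,\bar\alpha$. For generic $\xi$, their product is a nonzero polynomial in $\lambda$ and does not tend to zero. ∎

The finite sets $\mathfrak A$ determine the amplitude bound $A_0$.

### 5.2 Experimental setup

Suppose that we know $\hat H\in\mathcal V_{\mathcal C}$ such that $\Delta=H_{\mathcal C}-\hat H$ has norm at most $\eta\in[\epsilon,1]$. Put $B^S=\hat H_S/\|\hat H_S\|$, or take any unit vector if $\hat H_S=0$. For $(S,\alpha)\in\mathfrak A$, choose an orthonormal eigenbasis $u_1,u_2,\dots$ of $B^S[\alpha]$. It also diagonalizes $\hat h=\hat H[\alpha]$. Define
$$\lambda_{S,\alpha,j}(\Delta)=\langle u_j|\Delta[\alpha]|u_j\rangle-\langle u_1|\Delta[\alpha]|u_1\rangle,\qquad j\ge2.$$
The trace in Lemma 5.1 is a combination of these numbers with bounded coefficients. Hence every $\Delta'\in\mathcal V_{\mathcal C}$ satisfies
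$$\max_{S,\alpha,j}|\lambda_{S,\alpha,j}(\Delta')|\ge c\|\Delta'\|.\tag{9}$$

To estimate $\lambda_{S,\alpha,j}(\Delta)$, prepare $(u_1+u_j)/\sqrt2$ on $S$ and the vacuum elsewhere. Apply $\mathcal D_{\alpha_l}$ on each $l\in S$ and $\mathcal D_{\rm dec}$ elsewhere. Evolve for time $t=\zeta/\eta$, where $\zeta$ is a small constant, and measure
$$e^{-i\hat ht}Ye^{i\hat ht},\qquad Y=i\big(|u_1\rangle\langle u_j|-|u_j\rangle\langle u_1|\big).$$

In the interaction picture of $\hat h$, the effective evolution maps the input $\rho$ to $\rho-it[\bar\Delta,\rho]+\mathcal O(\zeta^2)$. Here $\bar\Delta$ is the time average of $e^{i\hat hs}\Delta[\alpha]e^{-i\hat hs}$, which has the same diagonal as $\Delta[\alpha]$. Since $[\rho,Y]=i(|u_j\rangle\langle u_j|-|u_1\rangle\langle u_1|)$, Proposition 3.2 shows that the mean outcome is
$$t\lambda_{S,\alpha,j}(\Delta)+\mathcal O(\zeta^2+t/\gamma).$$
For $\gamma\ge\max\{\gamma_0,1/(\zeta\epsilon)\}$, the error is $\mathcal O(\zeta^2)$. By Hoeffding's inequality, $\mathcal O(\zeta^{-4}\log(1/\delta'))$ repetitions determine $\lambda_{S,\alpha,j}(\Delta)$ within $C\zeta\eta$, except with probability $\delta'$.

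### 5.3 Recovering the coefficients

*Proof of Theorem 2.4.* Choose $\hat\Delta$ to minimize the largest deviation of the $\lambda_{S,\alpha,j}(\hat\Delta)$ from their estimates. This is a linear program of constant size. By (9), $\|\hat\Delta-\Delta\|\le C\zeta\eta$. We fix $\zeta$ so that this is at most $\eta/2$, and replace $\hat H$ by $\hat H+\hat\Delta$.

As in [1, 2], color the clusters with $\mathfrak d^2+1$ colors so that no cluster meets two distinct clusters of the same color. All clusters of one color can be probed at once, because each chosen set $S$ is then surrounded by decoupled modes. Proposition 3.2 applies to each of them separately.

Start with $\hat H=0$ and run rounds $n=0,\dots,n_*-1$ with $\eta=2^{-n}$, where $n_*=\lceil\log_2(1/\epsilon)\rceil$. There are $\mathcal O(m)$ estimates per round. By a union bound, $\mathcal O(\log(m/\delta)+n_*-n)$ experiments in round $n$ keep the total failure probability below $\delta$. The total evolution time is
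$$\sum_{n<n_*}\mathcal O\big(2^n(\log(m/\delta)+n_*-n)\big)=\mathcal O(\epsilon^{-1}\log(m/\delta)).$$
Summing without the factor $2^n$ gives the number of experiments. ∎

## 6 Outlook

At bounded amplitude, the dissipators of [1] support Heisenberg-limited learning exactly when their strength is at least of order $1/\epsilon$. The lower bound concerns the model of Definition 2.2. It does not cover other jump operators, coherent control during the evolution, quantum memory between experiments, or measurement of the reservoir.

Two questions remain within the model. First, we have not shown that $T=\mathcal O(\log(m/\delta)/(\gamma\epsilon^2))$ is attainable for $1\ll\gamma\ll1/\epsilon$. Second, for $d\ge5$ and growing $A$, our bounds do not rule out strengths that are polynomial in $A$. An analogue of Proposition 4.5 for $r\ge2$ would settle this for strengths at least one.

## A Moment bounds

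We prove Lemma 3.1. The method of moment inequalities with spatial weights comes from [4, 6, 13]. We include the argument to track the dependence on $A$ and $g$. Inequalities between operators are meant as forms on finite Fock vectors, and $F_k=(N+1)^k$.

*Dissipation.* Let $L=\sum_ic_ib^i$ be monic of degree $s\ge1$, with roots of modulus at most $2A$. Then $|c_i|\le CA^{s-i}$ and $\mathcal L[L]^*(F_k)=\operatorname{Re}(L^\dagger[F_k,L])$.

The operator $(b^\dagger)^i[F_k,b^j]$ is a weighted shift with weights $\mathcal O(n^{k-1+(i+j)/2})$, so it is form-bounded by $C_kF_{k-1+(i+j)/2}$. For $i=j=s$ it is diagonal, with entries $-(ks+o(1))n^{k+s-1}$. Young's inequality absorbs all other terms into this one. Each of our dissipators, and each of its displacements by at most one, therefore satisfies
$$\mathcal D^*(F_k)\le-\tfrac k2F_{k+r}+C_kA^{2(k+r)}.$$

*Hamiltonian.* Let $E$ be a monomial of degree at most $d\le2r+2$, and put $\mu=\max_{l\in\operatorname{supp}E}(N_l+1)$. The commutator $[E,(N_j+1)^k]$ is a weighted shift with weights at most $kd(\mu+d)^{k+r}$. It is thus form-bounded by $2kd\sum_{l\in\operatorname{supp}E}(N_l+1)^{k+r}+C_k$.

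Call two modes adjacent if they share a cluster, and let $D\ge1$ bound the degree of this graph. Fix a mode $i$ and take probability weights $w_j\propto(2D)^{-\operatorname{dist}(i,j)}$. Then $w_i\ge1/2$, and adjacent weights differ by a factor of at most $2D$. For $\Phi=\sum_jw_j(N_j+1)^k$, the generator $\mathcal G$ of (1) satisfies, when $g\ge1$,
$$\mathcal G^*(\Phi)\le-k\big(\tfrac g2-C\big)\sum_jw_j(N_j+1)^{k+r}+gC_kA^{2(k+r)}.$$
Here $C\ge1$ is independent of $k$. For $g\ge\gamma_0:=4C$, Jensen's inequality shows that $y=\operatorname{tr}[\Phi\rho_t]$ obeys
$$\dot y\le g\big(-\tfrac k4y^{1+r/k}+C_kA^{2(k+r)}\big).\tag{10}$$
Hence $y\le\max\{y(0),C'_kA^{2k}\}$ at all times. Moreover $y\le C''_kA^{2k}$ once $gt\ge1$, whatever the value of $y(0)$.

For $H=0$ and $H=N$, (10) holds for every $g\ge0$. A displacement reduces $N+\theta x$ to $N$, and changes moments by at most a constant factor. For linear $H$ the commutator has lower order, so (10) holds for $g\ge1$.

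*Existence.* In all cases the total photon number satisfies $\mathcal G^*(\Phi_k)\le C\Phi_k$ for some Fock-diagonal $\Phi_k$ comparable to $(N_{\rm tot}+1)^k$. In this step $C$ may depend on all parameters.

Compress $H$ and the jump operators to $N_{\rm tot}\le n$. The jump operators never raise the photon number, so the truncated generators obey the same inequality. Their solutions therefore have moments bounded uniformly in $n$ on bounded time intervals. On these solutions, the truncated and full generators differ by $\mathcal O(n^{-l})$ in trace norm, for every $l$.

Duhamel's formula now gives convergence in trace norm, and the moment bounds upgrade this to every polynomially weighted trace norm. The limit is a channel and solves (1). The same comparison proves uniqueness among smooth solutions.

The construction also applies when a qubit selects between two of the single-mode generators used above, or when some terms $L\rho L^\dagger$ are deleted. In the latter case, the Dyson series of the truncated evolutions shows that the no-jump map and its difference from the full channel are both completely positive. ∎

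## B Relaxation under the modified photon dissipation

### B.1 Stationary states

**Lemma B.1.** *Let $\mathcal G=-i\omega[N,\cdot]+g\mathcal D$ with $\omega\in\{0,1\}$. Let $\rho\ge0$ have a finite $(r+2)$-th moment. Suppose that $\operatorname{tr}[\rho\,\mathcal G^*(X)]=0$ for $X=N$ and for all finite matrices $X$ in the Fock basis. If $g>0$, then $\rho$ is dark. If $\omega=1$, then $\operatorname{tr}[b\rho]=0$.*

*Proof.* If $g=0$ and $\omega=1$, then $\rho$ is diagonal. Now let $g>0$. For $\mathcal D_0$ and $\mathcal D_{\rm dec}$ we have $\mathcal D^*(N)\le-W$. So $\rho$ is dark and $\mathcal D(\rho)=0$, and for $\omega=1$ it is again diagonal.

Let $\alpha\ne0$. Identify finite Fock vectors with polynomials, so that $b=\partial_z$ and $b^\dagger=z$. With $G=i\omega N-gW/2$, stationarity reads
$$\langle Gp|\rho|q\rangle+\langle p|\rho|Gq\rangle+g\sum_L\langle L^\dagger p|\rho|L^\dagger q\rangle=0\qquad(p,q\in\mathbb C[z]).$$
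Let $J=\{q\in z\mathbb C[z]:\rho q=0\}$. Taking $p=q=1$ shows that $L^\dagger1\in J$ for both jump operators. In particular $f=z(z-\bar\alpha)\in J$. Taking $p=q\in J$ gives $L^\dagger J\subseteq J$. Arbitrary $p$ then gives $GJ\subseteq J$.

For $n\ge1$, the leading term of $Gz^n$ is
$$\tfrac12g\alpha\big(n+n(n-1)\cdots(n-r+1)\big)z^{n+1}\ne0.$$
Thus $J$ contains the polynomial $G^nf$ of degree $n+2$, for every $n\ge0$. If $\omega=0$, these polynomials lie in $f\mathbb C[z]$ and span it. The orthogonal complement of that space is the dark space, so $\rho$ is dark.

Let $\omega=1$, and suppose that some $q_0\in z\mathbb C[z]$ is not in $J$. Let $\psi$ be $\rho q_0$ with its vacuum component removed. It is nonzero because $\langle q_0|\rho|q_0\rangle>0$. It is orthogonal to $J+\mathbb C$, which has codimension one in $\mathbb C[z]$ and is invariant under $G$ and both $L^\dagger$. The entire function $\psi(z)$ is therefore an eigenfunction of the adjoint differential operators:
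$$\psi''-\alpha\psi'=\ell_1\psi,\qquad -iz\psi'-\tfrac g2(\ell_1+\ell_rz^{r-1})f\psi=\lambda\psi.$$
Here $\ell_1,\ell_r$ are the eigenvalues of the two jump operators, which coincide if $r=1$.

By the first equation, $\psi$ has exponential type. If $(\ell_1,\ell_r)\ne0$, the second would make $\psi$ a monomial times the exponential of a polynomial of degree at least two. Hence $\ell_1=\ell_r=0$, and $\psi$ is a nonconstant monomial. This contradicts $\psi''=\alpha\psi'$. So $J=z\mathbb C[z]$, and $\rho$ is a multiple of the vacuum. ∎

### B.2 Proof of Lemma 4.2

*Part (a).* If the claim fails, there is a sequence of parameters, inputs and times $\tau_n\to\infty$ whose averages stay away from zero. Pass to a subsequence along which the parameters converge. By Lemma 3.1, the time-averaged states $\bar\rho_n$ have bounded $(r+2)$-th moments. A further subsequence converges in trace norm, together with the expectations of all polynomials of degree at most $2r+2$.

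For the test operators of Lemma B.1 we have $\operatorname{tr}[\bar\rho_n\mathcal G_n^*(X)]=\mathcal O(1/\tau_n)$. The limit thus satisfies the hypothesis of that lemma, and its expectation of $x$ vanishes. This is a contradiction.

*Part (b).* Dark states are stationary, so the positive contraction $e^{s\mathcal D^*}(Q)$ is supported on the range of $Q$. This proves the first claim and shows that $\operatorname{tr}[Q\rho_s]$ is nonincreasing. It remains to find $s_0\le\Lambda$ with $\operatorname{tr}[Q\rho_{s_0}]\le1/4$ for all smooth inputs. By Lemma 3.1, the moments at time one are bounded independently of the input.

For $\mathcal D_{\rm dec}$, and for $|\alpha|$ below any constant $\alpha_0$, repeat the compactness argument with $\omega=0$ and $g=1$. The projection $Q$ is norm-continuous in $\alpha$, and all limits are dark. The time averages of $\operatorname{tr}[Q\rho_s]$ thus tend to zero uniformly. By monotonicity, so does $\operatorname{tr}[Q\rho_s]$, and a constant $s_0$ suffices.

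For $|\alpha|\ge\alpha_0$, with $\alpha_0=\alpha_0(r)$ large, we show that $\mathcal D^*(W)\le-W$, adapting the Lyapunov argument of [14]. This gives
$$\operatorname{tr}[Q\rho_{1+s}]\le e^{-s}\operatorname{tr}[W\rho_1]\le\Lambda e^{-s},$$
which finishes the proof.

Write $L_1=b(b-\alpha)$, $u=b^{r-1}$, $L_r=uL_1$ and $\chi=L_1\psi$, so that $\langle\psi|W|\psi\rangle=\|\chi\|^2+\|u\chi\|^2$. For polynomials $L,M$ in $b$ we have $[L,M^\dagger]=\sum_{k\ge1}(M^{(k)})^\dagger L^{(k)}/k!$, where superscripts denote derivatives. Consequently
$$-\langle\psi|\mathcal D^*(W)|\psi\rangle=\sum_{k\ge1}\frac1{k!}\Big(\|L_1^{(k)}\chi\|^2+\|uL_r^{(k)}\chi\|^2+2\operatorname{Re}\langle uL_1^{(k)}\chi|L_r^{(k)}\chi\rangle\Big).\tag{11}$$
For $r=1$ this is at least $8\|\chi\|^2$, which suffices. For $r\ge2$, put
$$Y=u(2b-\alpha)\chi,\qquad Z=u((r+1)b-\alpha)\chi.$$
The terms of (11) are bounded as follows.

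- The squares contribute at least $\|L_1'\chi\|^2+2\|\chi\|^2+r!\|Z\|^2$.
- Since $L_r'\chi=(r+1)Y-Z$, the cross term with $k=1$ is at least $(2r+1)\|Y\|^2-\|Z\|^2$.
- The only other cross term is $2\operatorname{Re}\langle u\chi|L_r''\chi\rangle$. We have $L_r''=r(3-r)u+r(r-1)b^{r-2}L_1'$, and $\|b^{r-2}\xi\|^2\le(r-2)!\|\xi\|^2+\|u\xi\|^2$ for every $\xi$. This term is therefore at least $-\|L_1'\chi\|^2-\|Y\|^2-C\|u\chi\|^2$.

So (11) is at least $2\|\chi\|^2+\|Y\|^2+\|Z\|^2-C\|u\chi\|^2$. Finally, the identity $(r-1)\alpha u\chi=2Z-(r+1)Y$ gives $\|Y\|^2+\|Z\|^2\ge c|\alpha|^2\|u\chi\|^2$. For sufficiently large $\alpha_0$, (11) is thus at least $\langle\psi|W|\psi\rangle$. ∎
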